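# A Short Proof of Density for Neural Networks with Matrix Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniušis and Vaitkus showed that a neural network with matrix inputs and two hidden layers can approximate every continuous function on a compact set, for any continuous non-polynomial activation function. We prove this by one short induction and one application of the Stone–Weierstrass theorem. No approximation theorem for neural networks is assumed.

**Keywords:** neural networks, matrix inputs, density, non-polynomial activation, moving average.

## 1. Introduction and Motivation

A neuron with a matrix input $X$ needs few parameters if it reads $X$ through a bilinear form $\mathbf u^TX\mathbf v$. Cai *et al.* (2006) used such forms in linear models, and Daniušis and Vaitkus (2008) built multilayer networks from them. The main result of the latter paper (its Theorem 4) is that two hidden layers give a universal approximator. Its proof has two ingredients:

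- Kolmogorov's superposition theorem.
- The univariate density theorem for non-polynomial activation functions (Leshno *et al.*, 1993; Pinkus, 1999).

It is known how to avoid the first ingredient. Daniušis and Vaitkus note this for invertible activation functions, and in general one can use density theorems for networks built on a point-separating family of features (Stinchcombe, 1999; Kratsios and Bilokopytov, 2020; Bilokopytov and Xanthos, 2025). The difficulty then lies in the second ingredient. The elementary arguments of Park and Wojtowytsch (2022), Monico (2024) and Sung (2026) treat special activation functions: analytic, bounded increasing, sigmoidal, or ReLU.

In this article we give a direct proof for all continuous non-polynomial activation functions. The idea of smoothing the activation function and differentiating with respect to a weight comes from Leshno *et al.* (1993), and Mhaskar (1996) obtains multivariate monomials by such differentiation. Our contribution is to run an induction over all activation functions at once. Each step then needs only a moving average and a first derivative, and the induction delivers the multivariate theorem directly.

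## 2. The Model

Let $K\subset\mathbb R^{m\times n}$ be a non-empty compact set, and let $C(K)$ be the space of continuous real functions on $K$ with the supremum norm $\|\cdot\|$. Fix an activation function $\sigma\in C(\mathbb R)$. A network with one hidden layer is a function

$$g(X)=\gamma+\sum_{j=1}^{N}c_j\,\sigma\big(\mathbf u_j^TX\mathbf v_j+b_j\big),\tag{1}$$

where $\mathbf u_j\in\mathbb R^m$, $\mathbf v_j\in\mathbb R^n$ and $\gamma,c_j,b_j\in\mathbb R$. These functions, with $N$ arbitrary, form a linear subspace $A\subset C(K)$ that contains the constants.

A network with two hidden layers is a finite linear combination of functions $\sigma(g)$ with $g\in A$. For any $\tau\in C(\mathbb R)$ we put

$$M(\tau)=\overline{\operatorname{span}}\,\{\tau(g)\colon\ g\in A\}\subset C(K).\tag{2}$$

The main theorem says that $M(\sigma)=C(K)$ when $\sigma$ is not a polynomial.

We write $P_k$ for the space of polynomials in one variable of degree less than $k$, with $P_0=\{0\}$. By Lagrange's interpolation formula at $k$ fixed nodes, $P_k$ is closed under pointwise limits.

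## 3. Questions about Density

We first explain why the second layer is needed. Daniušis and Vaitkus derive this from the Vostrecov–Kreines theorem, using the vanishing minors of rank-one matrices. We use instead an elementary case of the mean value identity of Ásgeirsson (1937). Some condition on $K$ is necessary, as a one-point set shows. The proposition is not used in the proof of the main theorem.

PROPOSITION 1. If $\min(m,n)>1$ and $K$ has an interior point $X_0$, then $A$ is not dense in $C(K)$.

*Proof.* Regard $2\times2$ matrices as upper left blocks of $m\times n$ matrices, padded with zeros. Let $R_\theta$ be the rotation by $\theta$, and let $D=\operatorname{diag}(1,-1)$. For a sufficiently small $r>0$ we can define a bounded linear functional on $C(K)$ by

$$L(f)=\int_0^{2\pi}\big[f(X_0+rR_\theta)-f(X_0+rR_\theta D)\big]\,d\theta .$$

For each $\mathbf v\in\mathbb R^2$ there is an angle $\varphi$ with $D\mathbf v=R_\varphi\mathbf v$, so that $R_\theta D\mathbf v=R_{\theta+\varphi}\mathbf v$. By periodicity, $L$ vanishes on each term of (1), and hence on the closure of $A$. But if $f(X)$ is the upper left $2\times2$ minor of $X-X_0$, then $L(f)=4\pi r^2\neq0$. ∎

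For two hidden layers we quote a single result.

**Theorem 1** (Stone–Weierstrass; see Rudin, 1976, Theorem 7.32). *A subalgebra of $C(K)$ that contains the constants and separates the points of $K$ is dense in $C(K)$.*

**Lemma 1.** *Let $k\geqslant0$. If $\tau\in C(\mathbb R)\setminus P_k$, then $h_1\cdots h_k\in M(\tau)$ for all $h_1,\dots,h_k\in A$. The empty product is $1$.*

*Proof.* We use induction on $k$, for all $\tau$ simultaneously. If $k=0$, then $\tau(b)\ne0$ for some constant $b\in A$, so $1\in M(\tau)$.

Let $k\geqslant1$. The moving (Steklov) averages

$$\rho(t)=\frac1\delta\int_t^{t+\delta}\tau(r)\,dr,\qquad\delta>0,$$

are continuously differentiable and tend to $\tau$ pointwise as $\delta\to0$. Since $\tau\notin P_k$, we can fix $\delta$ with $\rho\notin P_k$. Then $\rho'\notin P_{k-1}$, and the induction hypothesis gives

$$h_1\cdots h_{k-1}\in M(\rho').\tag{3}$$

For every $g\in A$ we have

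$$\rho(g)=\lim_{l\to\infty}\frac1l\sum_{j=1}^{l}\tau\Big(g+\frac{j\delta}{l}\Big),\qquad h_k\,\rho'(g)=\lim_{s\to0}\frac{\rho(g+sh_k)-\rho(g)}{s}.\tag{4}$$

Both limits are uniform on $K$, because $g$ and $h_k$ are bounded and $\tau$ and $\rho'$ are uniformly continuous on bounded intervals (for the second limit, apply the mean value theorem).

The functions $g+j\delta/l$ and $g+sh_k$ belong to $A$. So the first limit shows that $\rho(g)\in M(\tau)$ for all $g\in A$, and the second then shows that $h_k\,\rho'(g)\in M(\tau)$ for all $g\in A$. Multiplication by $h_k$ is linear and continuous on $C(K)$, hence

$$h_k\,M(\rho')\subset M(\tau).\tag{5}$$

By (3) and (5), $h_1\cdots h_k\in M(\tau)$. ∎

**Theorem 2** (Daniušis and Vaitkus, 2008, Theorem 4). *Let $K\subset\mathbb R^{m\times n}$ be compact, and let $\sigma\in C(\mathbb R)$ be non-polynomial. For every $f\in C(K)$ and every $\epsilon>0$ there are natural numbers $N,N_i$, real numbers $d_i,c_{i,j},b_{i,j},\gamma_i$ and vectors $\mathbf u_{i,j}\in\mathbb R^m$, $\mathbf v_{i,j}\in\mathbb R^n$ such that*

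$$\sup_{X\in K}\bigg|f(X)-\sum_{i=1}^{N}d_i\,\sigma\Big(\sum_{j=1}^{N_i}c_{i,j}\,\sigma\big(\mathbf u_{i,j}^TX\mathbf v_{i,j}+b_{i,j}\big)+\gamma_i\Big)\bigg|<\epsilon.\tag{6}$$

*Proof.* The space $A$ separates points. Indeed, let $X,Y\in K$ have different entries $x_{p,q}\ne y_{p,q}$. Since $\sigma$ is not constant, an affine map $t\mapsto at+b$ sends these two numbers to points where $\sigma$ takes different values. The neuron with $\mathbf u=a\mathbf e_p$, $\mathbf v=\mathbf e_q$ and bias $b$ then separates $X$ from $Y$.

As $\sigma$ lies in no $P_k$, Lemma 1 shows that $M(\sigma)$ contains all finite products of elements of $A$, and therefore the algebra generated by $A$. This algebra is dense by Theorem 1, and $M(\sigma)$ is closed. Thus $M(\sigma)=C(K)$, which is (6). ∎

The original statement omits the continuity of $f$ and places $\epsilon$ after the weights. Theorem 2 is the intended statement, and the one addressed by the original proof.

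Note that the first layer served only to separate points. Its activation function may therefore be any non-constant continuous function, and each of its neurons needs to read only one entry of $X$.

## 4. Comparison of the Proofs

The simplest earlier route known to us approximates $f$ by sums of exponentials and then applies the univariate density theorem (see, for example, Ismailov, 2024). It is short only while that theorem is quoted. Table A compares the arguments with the proof of the univariate theorem included. We take that proof in its most economical form, without the Baire category arguments of the original version.

**Table A.** What the complete proofs use

| | Daniušis and Vaitkus | Exponential route | This article |
|---|---|---|---|
| Smoothing | $C^\infty$ mollifiers | $C^\infty$ mollifiers | moving average |
| Derivatives | of all orders | of all orders | first order, in an induction |
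| Univariate density theorem | needed | needed | not needed |
| Reduction to one variable | Kolmogorov's theorem | sums of exponentials | none |
| Substitution of one approximation into another | needed | needed | none |
| Classical theorems quoted | Kolmogorov, Weierstrass | Stone–Weierstrass, twice | Stone–Weierstrass, once |

The work of the univariate theorem is done inside Lemma 1, whose proof uses only that $A$ is a linear space of continuous functions containing the constants. If $A$ is replaced by the affine functions on a compact subset of $\mathbb R^d$, then Lemma 1 and Theorem 1 give the density theorem of Leshno *et al.* (1993) for continuous activation functions, in every dimension $d$. So the result that the other proofs quote is a by-product of this one.

The one theorem we do quote makes no reference to networks or activation functions, and every proof must use or reprove something like it. For $\sigma=\exp$ the networks in (6) are entire functions of the entries of $X$, so their Taylor polynomials converge uniformly on $K$. Theorem 2 therefore implies the Weierstrass approximation theorem in $mn$ variables.
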